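# The number of basis functions needed for Bermudan derivatives on Hörmander type diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many functions are needed to approximate, within $\varepsilon$ in $L^2$, the continuation values of all Bermudan derivatives with payoffs bounded by one. For diffusions with bounded smooth coefficients satisfying the (UFG) condition, $\exp(C\sqrt{\log(1/\varepsilon)})$ prices of European digital options suffice, and this is sharp in that class up to the constant $C$. Under a uniform Hörmander condition the number is polylogarithmic. If in addition the drift is a bounded smooth combination of the diffusion vector fields, we estimate it from both sides by volumes of sub-Riemannian balls. In that case it has order $(\log(1/\varepsilon))^{(N+Q)/2}$ on $\mathbf R^N$ when small balls have volume of order $r^Q$.

The system can be used with exact simulation alone. For a uniformly elliptic diffusion with bounded continuous diffusion matrix and bounded measurable drift, this gives the price for $M$ exercise dates from $O(M^{4+N/2}\varepsilon^{-2}\log^{N+8}(M/\varepsilon))$ simulated transitions.

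JEL classification C63, G12

Mathematics Subject Classification (2020) 65C05, 60G40, 41A46

## 1 Introduction

The regression methods of Longstaff–Schwartz [17] and Tsitsiklis–Van Roy [22] approximate the continuation values of a Bermudan derivative in a finite dimensional space of functions. Clément–Lamberton–Protter [6] proved convergence, Glasserman–Yu [8] studied growing spaces of polynomials, and Zanger [23] gave rates in terms of smoothness. Kusuoka–Morimoto [15] asked which system of functions should be used. For Hörmander type diffusions they proposed a random system of piecewise polynomials, and bounded its approximation error by a negative power of its dimension. Here we look for the smallest systems. We show that prices of European digital options on a coarse partition converge much faster, we prove matching lower bounds, and we show how to use these prices when they are not known.

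Let $X(t)$ be a time-homogeneous Markov process on a measurable space $E$, starting from $x_0$, with transition probabilities $p(t,x,dy)$ and transition operators $P_t$. Fix $T>0$ and $M\ge2$. Put $\Delta=T/M$, and let $\nu_m$ be the law of $X_m=X(m\Delta)$. Throughout, the payoffs $f_1,\dots,f_M$ are measurable and $|f_m|\le1$. Define
$$f_M^*=f_M,\qquad \tilde f_m=P_\Delta f^*_{m+1}\quad(0\le m<M),\qquad f_m^*=f_m\vee\tilde f_m\quad(1\le m<M).$$
The functions $\tilde f_m$ are the continuation values, and $\tilde f_0(x_0)$ is the price.

For $1\le m<M$ and a finite dimensional space $\mathcal V$ of measurable functions, let
$$e_m(\mathcal V)=\sup_{|g|\le1}\ \inf_{v\in\mathcal V}\|P_\Delta g-v\|_{L^2(\nu_m)},\qquad \mathcal N_m(\varepsilon)=\inf\{\dim\mathcal V;\ e_m(\mathcal V)\le\varepsilon\}.$$
Each $P_\Delta g$ with $|g|\le 1$ is a continuation value: take $f_{m+1}=g$ and all later payoffs equal to $-1$. Thus $\mathcal N_m(\varepsilon)$ is the size of the smallest system that serves all such derivatives at date $m$.

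Let $k\ge1$ and $h=\Delta/k$, and let $\mu_i$ be the law of $X(ih)$. A *cell system of order $k$ and size $n$* consists of families $\mathcal D_i$, $k\le i<Mk$, each of at most $n$ disjoint measurable sets, with two properties.

(C1) $|P_hg(x)-P_hg(y)|\le1/4$ whenever $|g|\le1$ and $x,y$ lie in the same $D\in\mathcal D_i$.

(C2) $\mu_i(\bigcup\mathcal D_i)\ge1-4^{-k}$.

We discard cells of measure zero. Let $I_m=\{mk,\dots,mk+k-1\}$, and put
$$\varphi_{i,D}=P_{(i-mk)h}1_D,\qquad i\in I_m,\ D\in\mathcal D_i .$$
This is the price at date $m$ of the option that pays one if $X(ih)\in D$. Let $\mathcal V_m^{(k)}$ be the span of these functions. For even $k$, let $\mathcal W_m^{(k)}$ be the random space spanned by $4n+1$ independent copies of
$$\sum_{i\in I_m,\ i\ge mk+k/2}\ \sum_{D\in\mathcal D_i}\gamma_{i,D}\,\varphi_{i,D},$$
where the $\gamma_{i,D}$ are independent standard normal variables.

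Given spaces $\mathcal V_m$ and independent copies $X^1,\dots,X^L$ of $X$, the regression method sets $g_M=f_M$ and chooses $g_m\in\mathcal V_m$, $m=M-1,\dots,0$, to minimize
$$\sum_{\ell=1}^L\big(g_m(X_m^\ell)-(f_{m+1}\vee g_{m+1})(X^\ell_{m+1})\big)^2 .\tag{1}$$
Here $\mathcal V_0$ is the space of constants.

**Theorem 1** *Suppose that a cell system of order $k$ and size $n$ is given, and let $1\le m<M$.*

(1) $\dim\mathcal V_m^{(k)}\le kn$ *and* $e_m(\mathcal V_m^{(k)})\le2^{1-k}$.

(2) *If $k$ is even, then* $\dim\mathcal W_m^{(k)}\le4n+1$ *and* $E[e_m(\mathcal W_m^{(k)})]\le3kn\,2^{-k/4}$.

(3) *The method* (1) *with the spaces $\mathcal V_m^{(k)}$ satisfies*
$$E[|g_0-\tilde f_0(x_0)|^2]^{1/2}\le M\big(2^{1-k}+\sqrt{kn/L}\big).$$

The prices $\varphi_{i,D}$ are seldom explicit. The next theorem shows that they need not be computed.

**Theorem 2** *Suppose that a cell system of order $k$ and size $n$ is given. Suppose also that one can sample from $p(h,x,\cdot)$ for any $x$, evaluate the payoffs, and find the cell containing a given point. For every $L\ge1$, the algorithm of Section 4 simulates on average at most $4M^2k^3L$ transitions, and its output $\hat f_0$ satisfies*
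$$E[|\hat f_0-\tilde f_0(x_0)|^2]^{1/2}\le M\big((k+2)2^{-k}+6\sqrt{k^5n/L}\big).$$

Now let $E=\mathbf R^N$. Let $V_0,\dots,V_d$ be vector fields in $C_b^\infty$, that is, bounded together with all their derivatives, and let $W$ be a $d$-dimensional Brownian motion. Consider
$$dX(t)=V_0(X(t))\,dt+\sum_{i=1}^dV_i(X(t))\circ dW^i(t).\tag{2}$$
For a word $\alpha=(\alpha_1,\dots,\alpha_l)$ in the letters $0,\dots,d$, put $V_{[\alpha]}=[\cdots[V_{\alpha_1},V_{\alpha_2}],\dots,V_{\alpha_l}]$. Let $\|\alpha\|$ be $l$ plus the number of zeros in $\alpha$. Let $\mathcal A$ be the set of nonempty words other than $(0)$.

Given $\ell_0\ge1$, list the fields $V_{[\alpha]}$ with $\alpha\in\mathcal A$ and $\|\alpha\|\le\ell_0$ as $Z_1,\dots,Z_J$, where $Z_i=V_i$ for $1\le i\le d$. Let $\lambda(x)$ be the least eigenvalue of $\sum_aZ_a(x)Z_a(x)^{\top}$. We use three conditions on (2), each required for some $\ell_0$.

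(UFG) Every $V_{[\alpha]}$, $\alpha\in\mathcal A$, is a combination of $Z_1,\dots,Z_J$ with coefficients in $C_b^\infty$.

(UH) $\inf_x\lambda(x)>0$.

(SR) Condition (UH) holds with only the words not containing $0$, and $V_0=\sum_{i=1}^d b_iV_i$ with $b_i\in C_b^\infty$.

Clearly (SR) implies (UH), and (UH) implies (UFG). The setting of [15] is (UFG) with $\lambda(x_0)>0$. We also consider a class without smoothness.

(E) $X$ is the diffusion with generator $\frac12\sum a^{ij}\partial_i\partial_j+\sum b^i\partial_i$, where $a$ is bounded, continuous and uniformly positive definite, and $b$ is bounded and measurable.

**Theorem 3** *In each of the following cases there is a constant $C$, independent of $M$ and $k$, such that a cell system of order $k$ and size $n$ exists for every $k\ge1$.*

(1) *Under* (UFG), *for any $x_0$, with* $n\le M^C\exp(C\sqrt k)$.

(2) *Under* (UH), *with* $n\le Ck^{N/2}(Mk)^{N\ell_0/2}$.

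(3) *Under* (E), *with* $n\le C(Mk^2)^{N/2}$.

*The cells can be taken to be cubes of a grid in cases* (2) *and* (3), *and in case* (1) *if $\lambda(x_0)>0$.*

Fix $M$. By Theorems 1 and 3, $\mathcal N_m(\varepsilon)\le\exp(C\sqrt{\log(1/\varepsilon)})$ under (UFG), and the method (1) with $k$ of order $\log L$ has error at most $L^{-1/2}\exp(C\sqrt{\log L})$. Under (UH) or (E), both exponential factors become powers of the logarithm.

In Theorem 2 we may take $k=\lceil2\log_2(8M/\varepsilon)\rceil$ and $L=\lceil144M^2k^5n\varepsilon^{-2}\rceil$. The error is then at most $\varepsilon$. For $\varepsilon\le1/2$, the expected number of transitions is at most
$$M^C\varepsilon^{-2}e^{C\sqrt{\log(1/\varepsilon)}}\ \text{ under (UFG)},\qquad CM^{4+N/2}\varepsilon^{-2}\log^{N+8}(M/\varepsilon)\ \text{ under (E)}.$$
Even a single integral of a bounded measurable function against a nonatomic law requires order $\varepsilon^{-2}$ function values in the worst case [19].

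For comparison, the regression bounds of [23] lose a power of $\varepsilon$ that depends on the ratio of dimension to smoothness. The weighted mesh method of Belomestny–Kaledin–Schoenmakers [4] has cost of order $M^{N+7}\varepsilon^{-4}$ up to logarithms and uses the transition density, although it allows payoffs of linear growth. Nested multilevel estimators [24] reach the order $\varepsilon^{-2}$ in any dimension, but their bounds grow exponentially in $M$.

We turn to optimality. Under (SR), let $d_c(x,y)$ be the infimum of $\int_0^1|a(s)|ds$ over paths $\dot\gamma=\sum_{i=1}^da_iV_i(\gamma)$ from $x$ to $y$. Let $|B(x,r)|$ be the Lebesgue measure of the open $d_c$-ball, and put
$$\Theta(R,r)=\int_{|x-x_0|\le R}\frac{dx}{|B(x,r)|}.$$

**Theorem 4** *Fix $M$ and $1\le m<M$, and write $\kappa=\log(1/\varepsilon)$.*

(1) *Under* (SR) *there is a $C$ such that, for all sufficiently small $\varepsilon$,*
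$$C^{-1}\,\Theta(C^{-1}\kappa^{1/2},\kappa^{-1/2})\le\mathcal N_m(\varepsilon)\le C\,\Theta(C\kappa^{1/2},\kappa^{-1/2}).$$
*For a suitable $k$ and a suitable cell system, the dimension of $\mathcal W_m^{(k)}$ obeys the same upper bound and $E[e_m(\mathcal W_m^{(k)})]\le\varepsilon$.*

(2) *There is a diffusion on $\mathbf R^2$ satisfying* (UFG) *and $\lambda(x_0)>0$, and a $c>0$, such that $\mathcal N_m(\varepsilon)\ge\exp(c\sqrt\kappa)$ for all sufficiently small $\varepsilon$.*

In particular, if (SR) holds and $|B(x,r)|\asymp r^Q$ uniformly in $x$ for small $r$, then
$$\mathcal N_m(\varepsilon)\asymp(\log(1/\varepsilon))^{(N+Q)/2}.$$
The exponent is $N$ in the elliptic case. The volume formula of Nagel–Stein–Wainger [18] gives two further examples, both with $V_0=0$. For $V_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2$ and $V_2=\partial_3$, the order is $\kappa^{7/2}$. For $V_1=\partial_1$ and $V_2=\sin x_1\,\partial_2$, it is $\kappa^2\log\kappa$.

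We do not determine the exact order under (UH) with a general drift. Our constants also depend on $N$, so the results concern a fixed dimension. Section 7 shows that the system has to depend on the model: no sequence of spaces chosen in advance achieves a prescribed rate faster than all powers for every smooth elliptic diffusion.

European prices are used as regressors in practice; see Andersen–Broadie [2]. The idea of turning a small gain of regularity into fast decay by iteration is due, for elliptic equations, to Bebendorf–Hackbusch [3]. Koch–Rüland–Salo [12] developed it further, including for heat equations with rough coefficients. What we add is an explicit system for an arbitrary Markov process with cells, the sharp counts for degenerate diffusions, and the algorithm.

Below, $C$ and $c$ denote positive constants that may change from line to line.

## 2 Preliminary results

In Sections 2–4 we fix a cell system of order $k$ and size $n$. Write $\|\cdot\|_i$ for the norm of $L^2(\mu_i)$. The operator $P_h$ is a contraction from $L^2(\mu_{i+1})$ to $L^2(\mu_i)$.

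Put $E_i=\bigcup\mathcal D_i$. Let $\Pi_i$ be the orthogonal projection onto the span of the $1_D$, $D\in\mathcal D_i$. Thus $\Pi_iu$ vanishes outside $E_i$, and on each cell it equals the $\mu_i$-mean of $u$ over that cell.

Our first estimate is the familiar bound of an $L^2$ contraction coefficient by Dobrushin's coefficient (cf. [7]), applied on each cell.

**Proposition 5** *For $u\in L^2(\mu_{i+1})$,*
$$\|1_{E_i}(P_hu-\Pi_iP_hu)\|_i\le\tfrac12\|u\|_{i+1}.$$
*If $|u|\le1$, then $|P_hu-\Pi_iP_hu|\le1$ everywhere.*

*Proof.* Let $x,y\in D\in\mathcal D_i$. By (C1), the signed measure $p(h,x,\cdot)-p(h,y,\cdot)$ has total variation at most $1/4$. Schwarz's inequality gives
$$|P_hu(x)-P_hu(y)|^2\le\tfrac14\big(P_h(u^2)(x)+P_h(u^2)(y)\big).$$
Hence
$$\int_D|P_hu-\Pi_iP_hu|^2d\mu_i=\frac1{2\mu_i(D)}\iint_{D\times D}|P_hu(x)-P_hu(y)|^2\mu_i(dx)\mu_i(dy)\le\frac14\int_DP_h(u^2)\,d\mu_i .$$
Summing over $D$ proves the first claim. The second follows from (C1) on $E_i$, and from $|P_hu|\le1$ outside $E_i$. ∎

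In the next two propositions, $k\le a<b\le Mk$ and $j=b-a\le k$.

**Proposition 6** *Let $|g|\le1$. Define $r_b=g$ and, for $i=b-1,\dots,a$,*
$$w_i=\Pi_iP_hr_{i+1},\qquad r_i=P_hr_{i+1}-w_i .$$
*Then $|w_i|\le1$, $|r_i|\le1$, and*
$$P_{jh}g=\sum_{i=a}^{b-1}P_{(i-a)h}w_i+r_a,\qquad\|r_a\|_a\le2^{1-j}.$$

*Proof.* The identity and the pointwise bounds follow by induction, using Proposition 5. That proposition and (C2) also give
$$\|r_i\|_i^2\le\tfrac14\|r_{i+1}\|_{i+1}^2+4^{-k}.$$
Therefore $\|r_a\|_a^2\le4^{-j}+\frac43\,4^{-k}\le4^{1-j}$. ∎

This representation uses up to $jn$ functions. The volume argument behind Horn's inequality [11] removes the factor $j$.

**Proposition 7** *There is a subspace $\mathcal V^*$ of $L^2(\mu_a)$ of dimension less than $2n$ such that $P_{jh}g$ is within $2^{1-j/2}$ of $\mathcal V^*$ whenever $|g|\le1$.*

*Proof.* Put $K_iu=1_{E_i}P_hu$ and $K=K_a\cdots K_{b-1}$. Each $K_i$ is a contraction. By Proposition 5, it has norm at most $1/2$ on the kernel of $\Pi_iP_h$, which has codimension at most $n$.

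Every $2n$-dimensional subspace of $L^2(\mu_{i+1})$ has an orthonormal basis with $n$ members in this kernel. By Hadamard's inequality, $K_i$ multiplies $2n$-dimensional volumes by at most $2^{-n}$. So $K$ multiplies them by at most $2^{-nj}$.

Let $F$ be the spectral subspace of $K^*K$ for the interval $(2^{-j},1]$. If $F$ contained a $2n$-dimensional subspace, then $K$ would multiply its volumes by more than $(2^{-j/2})^{2n}=2^{-nj}$. Hence $\dim F<2n$. Put $\mathcal V^*=KF$. Since $K$ has norm at most $2^{-j/2}$ on $F^\perp$, the function $Kg$ is within $2^{-j/2}$ of $\mathcal V^*$.

Finally, $P_{jh}g-Kg$ is the conditional expectation of $g(X(bh))1_A$ given $X(ah)$, where $A$ is the event that $X(ih)\notin E_i$ for some $a\le i<b$. Its squared norm is at most $P(A)\le j4^{-k}\le2^{-j}$. ∎

## 3 Proof of Theorem 1

Assertion (1) is Proposition 6 with $a=mk$ and $b=a+k$.

For (2) we use the following result of Halko–Martinsson–Tropp [10, Theorem 10.5]. Let $S$ be a linear map from a Euclidean space into a Hilbert space, with singular values $s_1\ge s_2\ge\cdots$. Let $\pi$ be the projection onto the span of the images of $r+r'$ independent standard Gaussian vectors, where $r,r'\ge2$. Then
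$$E[\|(I-\pi)S\|_{HS}]\le\Big(1+\frac r{r'-1}\Big)^{1/2}\Big(\sum_{l>r}s_l^2\Big)^{1/2}.\tag{3}$$
(If the rank of $S$ is at most $r+r'$, the left side is zero.)

Let $a=mk$ and $j=k/2$. Define $S\gamma=\sum\gamma_{i,D}\varphi_{i,D}$, where the sum is over the $q\le jn$ pairs with $a+j\le i<a+k$. Apply Proposition 6 between $a+j$ and $a+k$, and then apply $P_{jh}$. This shows that every $P_\Delta g$ with $|g|\le1$ is within $2^{1-j}$ of some $S\gamma$ with $|\gamma|\le\sqrt q$.

Each $\varphi_{i,D}$ in the sum is $P_{jh}$ applied to a function bounded by one. So it is within $2^{1-j/2}$ of the space $\mathcal V^*$ that Proposition 7 provides for the indices $a$ and $a+j$. Consequently $\sum_{l>2n}s_l^2\le4q2^{-j}$. Taking $r=2n$ and $r'=2n+1$ in (3), we obtain
$$E[e_m(\mathcal W_m^{(k)})]\le2^{1-j}+\sqrt q\,\sqrt{8q2^{-j}}\le3kn\,2^{-k/4}.$$

Assertion (3) follows from (1) and the next proposition. It combines the error propagation in [15, Proposition 8] with the usual fixed design calculation (cf. [9, Theorem 11.1]). For bounded payoffs, the fourth moment constants $\lambda_0,\lambda_1$ of [15] are not needed to estimate the price.

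**Proposition 8** *For any deterministic spaces $\mathcal V_1,\dots,\mathcal V_{M-1}$, the method* (1) *satisfies*
$$E[|g_0-\tilde f_0(x_0)|^2]^{1/2}\le L^{-1/2}+\sum_{m=1}^{M-1}\Big(e_m(\mathcal V_m)^2+\frac{\dim\mathcal V_m}L\Big)^{1/2}.$$

*Proof.* Give $\mathbf R^L$ the norm $|z|_L=(L^{-1}\sum z_\ell^2)^{1/2}$, and write $u[m]=(u(X_m^\ell))_{\ell\le L}$. Let $H_m$ be the orthogonal projection onto $\{v[m];\ v\in\mathcal V_m\}$. Then $g_m[m]=H_m\big((f_{m+1}\vee g_{m+1})[m+1]\big)$.

Put $\delta_m=|\tilde f_m[m]-g_m[m]|_L$, $\delta_M=0$, and $\zeta=f^*_{m+1}[m+1]-\tilde f_m[m]$. Since $H_m$ and the maps $z\mapsto f\vee z$ are contractions,
$$\delta_m\le\delta_{m+1}+\big|(I-H_m)\tilde f_m[m]-H_m\zeta\big|_L .$$
The two terms inside the last norm are orthogonal. The first has mean square at most $e_m(\mathcal V_m)^2$, and it vanishes for $m=0$. Given $X_m^1,\dots,X_m^L$, the coordinates of $\zeta$ are independent and centered, with variance at most one. Thus $E[|H_m\zeta|_L^2]\le\dim\mathcal V_m/L$. Minkowski's inequality completes the proof. ∎

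## 4 Re-simulation

Write $Y_i=X(ih)$. For $i=Mk-1,\dots,k$, the algorithm constructs a function $w_i$ in the span of the $1_D$, $D\in\mathcal D_i$, with $|w_i|\le1$. The estimate of $\tilde f_m$ is
$$U_m=\sum_{i\in I_m}P_{(i-mk)h}w_i\in\mathcal V_m^{(k)}.$$
This function is never evaluated. Instead, a path started from $Y_{mk}=x$ gives a sample $\sum_{i\in I_m}w_i(Y_i)$, which has mean $U_m(x)$ and is bounded by $k$. Drawing this sample involves no later exercise date, so the depth of nesting does not grow with $M$.

*Responses.* Let $\xi_M(x)=f_M(x)$. For $m<M$, put $\phi_m(x,z)=(f_m(x)\vee z)\wedge1$, and define $\xi_m(x)$ by the random level device of Rhee–Glynn [20]. Draw $l$ with probability $2^{-l}$ for $1\le l\le2k$, and take $l=0$ with the remaining probability $4^{-k}$. Draw $2^l$ independent samples as above, and let $\bar S_s$ be the average of the first $2^s$ of them. Set
$$\xi_m(x)=\phi_m(x,\bar S_0)+1_{\{l\ge1\}}2^l\big(\phi_m(x,\bar S_l)-\phi_m(x,\bar S_{l-1})\big).$$
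Each use of $\xi_m$ takes new random numbers.

*Regressions.* Let $i\in I_m$, and suppose that the $w_j$ with $j>i$ are known. Simulate $L$ new paths from $x_0$. On each path form
$$R=\xi_{m+1}(Y_{(m+1)k})-\sum_{j\in I_m,\ j>i}w_j(Y_j).$$
On $D\in\mathcal D_i$, let $\tilde w_i$ be the average of $R$ over the paths with $Y_i\in D$. Put $\tilde w_i=0$ on unvisited cells and outside $E_i$. Define $w_i=\chi(\tilde w_i)$, where $\chi(z)=(z\wedge1)\vee(-1)$. This is a least square regression of the remaining cash flow on the visited cells, followed by clipping.

*Output.* Let $\hat f_0$ be the average of $\xi_1(Y_k)$ over $L$ new paths.

Let $\bar f_m(x)$ be the mean of $\xi_m(x)$ with the $w_i$ held fixed. In particular $\bar f_M=f_M^*$.

**Proposition 9** *Let $1\le m<M$, and hold the $w_i$ fixed. Then*
$$|\bar f_m|\le1,\qquad|\bar f_m-f_m^*|\le|U_m-\tilde f_m|+k2^{-k},\qquad E[\xi_m(x)^2]\le6k^3 .$$
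*One response uses on average at most $(2k+1)k$ transitions.*

*Proof.* By telescoping, $\bar f_m(x)=E[\phi_m(x,\bar S_{2k})]$. The function $\phi_m$ is bounded by one and is 1-Lipschitz in $z$, and $f_m^*=\phi_m(\cdot,\tilde f_m)$. Also $E|\bar S_{2k}-U_m(x)|\le k2^{-k}$. This proves the first two bounds.

Since $E[(\bar S_s-\bar S_{s-1})^2]\le k^22^{-s}$,
$$E[\xi_m(x)^2]\le2+2\sum_{s=1}^{2k}2^sk^22^{-s}\le6k^3 .$$
Finally, $E[2^l]\le2k+1$, and each sample uses at most $k$ transitions. ∎

**Proposition 10** *For $1\le m<M$,*
$$E\big[\|P_\Delta\bar f_{m+1}-U_m\|^2_{L^2(\nu_m)}\big]^{1/2}\le2^{1-k}+6\sqrt{k^5n/L}.$$

*Proof.* Let $a=mk$ and $b=a+k$. Define $r_b=\bar f_{m+1}$ and $r_i=P_hr_{i+1}-w_i$. Then $r_a=P_\Delta\bar f_{m+1}-U_m$.

We first estimate the sampling error at step $i$, conditionally on all earlier steps of the algorithm. We have $E[R\mid Y_i]=P_hr_{i+1}(Y_i)$ and $E[R^2\mid Y_i]\le12k^3+2k^2\le14k^3$. Put
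$$\eta_i=\tilde w_i-\Pi_iP_hr_{i+1}.$$
If $L_D$ paths visit $D$, the conditional mean square of the value of $\eta_i$ on $D$ is at most $28k^3/(L_D+1)$. This includes the case $L_D=0$. Since $L_D$ is binomial, $E[1/(L_D+1)]\le1/(L\mu_i(D))$. Hence
$$E[\|\eta_i\|_i^2]\le28k^3n/L.\tag{4}$$

Let $r_i^0,w_i^0$ be the functions of Proposition 6 for $g=\bar f_{m+1}$, and put $z_i=r_i-r_i^0$. Then $z_b=0$, and
$$z_i=P_hz_{i+1}-(w_i-w_i^0),\qquad w_i=\chi(w_i^0+\Pi_iP_hz_{i+1}+\eta_i).$$
Because $|w_i^0|\le1$, there is a function $\theta$ with values in $[0,1]$, constant on each cell, such that
$$\chi(w_i^0+\Pi_iP_hz_{i+1})-w_i^0=\theta\,\Pi_iP_hz_{i+1}.$$
The operator $I-\theta\Pi_i$ is a contraction of $L^2(\mu_i)$, and $\chi$ is 1-Lipschitz. It follows that
$$\|z_i\|_i\le\|z_{i+1}\|_{i+1}+\|\eta_i\|_i .$$
Thus $\|r_a\|_a\le2^{1-k}+\sum_{i\in I_m}\|\eta_i\|_i$, and (4) gives the claim. ∎

We can now prove Theorem 2. Put
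$$\beta=(k+2)2^{-k}+6\sqrt{k^5n/L},\qquad\delta_m=E[\|U_m-\tilde f_m\|^2_{L^2(\nu_m)}]^{1/2},\qquad\delta_M=0.$$
Propositions 9 and 10 give $\delta_m\le\delta_{m+1}+\beta$, so $\delta_m\le(M-m)\beta$. The root mean square error of $\hat f_0$ is therefore at most
$$\delta_1+k2^{-k}+\sqrt{6k^3/L}\le M\beta .$$
There are at most $Mk$ batches of $L$ paths. Each path, together with its response, uses on average at most $Mk+(2k+1)k\le4Mk^2$ transitions. This proves Theorem 2.

## 5 Cells for Hörmander type diffusion processes

This section proves Theorem 3. The constants do not depend on $M$ or $k$. The Itô coefficients of $X$ are bounded in all three cases, so
$$P(|X(t)-x_0|>C\sqrt k)\le4^{-k},\qquad t\le T.\tag{5}$$
It is enough to check (C1) for smooth $g$ with compact support.

Under (E), the Krylov–Safonov estimate [13] gives $C$ and $\gamma>0$ such that
$$|P_hg(x)-P_hg(y)|\le C(|x-y|/\sqrt h)^\gamma\|g\|_\infty,\qquad h\le T.$$
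So cubes of side $c\sqrt h$ satisfy (C1). With (5), this proves assertion (3).

Under (UFG), the theorem of Kusuoka–Stroock [16], in the form given by Kusuoka [14], states that for $\alpha\in\mathcal A$
$$\|V_{[\alpha]}P_tg\|_\infty\le C_\alpha t^{-\|\alpha\|/2}\|g\|_\infty,\qquad0<t\le T.\tag{6}$$
In particular,
$$\lambda(x)^{1/2}|\nabla P_hg(x)|\le Ch^{-\ell_0/2}\|g\|_\infty .\tag{7}$$
Under (UH), cubes of side $ch^{\ell_0/2}$ therefore satisfy (C1), and assertion (2) follows.

For assertion (1), the process may have no density, and we work with the distance defined by the brackets. Let $\rho(x,y)\in[0,\infty]$ be the infimum of $\int_0^1|a(s)|ds$ over paths $\dot\gamma=\sum_{b=1}^Ja_bZ_b(\gamma)$ from $x$ to $y$. By (6),
$$|P_hg(x)-P_hg(y)|\le Ch^{-\ell_0/2}\rho(x,y)\|g\|_\infty .\tag{8}$$
Write $e^{sZ}$ for the flow of a vector field $Z$, and put
$$\Phi_y(t,u)=e^{tV_0}\circ e^{u_1Z_1}\circ\cdots\circ e^{u_JZ_J}(y),\qquad u\in\mathbf R^J .$$
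Coordinates of this kind are standard in quantitative versions of Frobenius' theorem (cf. [21]).

**Proposition 11** *There are $r_0\in(0,1]$ and a smooth $J\times J$ matrix $\Xi(y,t,u)$ such that*
$$\partial_{u_a}\Phi_y(t,u)=\sum_b\Xi_{ab}(y,t,u)Z_b(\Phi_y(t,u)).$$
*The matrices $\Xi$, $\Xi^{-1}$ and their first derivatives in $u$ are bounded for $y\in\mathbf R^N$, $t\in[0,T]$ and $|u|\le r_0$.*

*Proof.* By (UFG), the $C_b^\infty$-module generated by $Z_1,\dots,Z_J$ is stable under brackets with $V_0,\dots,V_d$. By Jacobi's identity, it is also stable under brackets with each $Z_a$. So for $Z\in\{V_0,Z_1,\dots,Z_J\}$ we can write $[Z,Z_a]=\sum_bc_{ab}Z_b$ with $c_{ab}\in C_b^\infty$.

The vectors $G_a(s)=(De^{sZ}(x))^{-1}Z_a(e^{sZ}x)$ solve $G_a'=\sum_bc_{ab}(e^{sZ}x)G_b$. Hence
$$Z_a(e^{sZ}x)=\sum_b\Gamma_{ab}(s,x)\,De^{sZ}(x)Z_b(x),\tag{9}$$
where $\partial_s\Gamma=(c_{ab}(e^{sZ}x))\,\Gamma$ and $\Gamma(0,x)=I$. For bounded $s$, the matrices $\Gamma$, $\Gamma^{-1}$ and their derivatives are bounded uniformly in $x$.

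The chain rule and (9) give the asserted formula, with each row of $\Xi$ taken from a product of matrices $\Gamma^{-1}$. At $u=0$, $\Xi$ is the matrix $\Gamma(t,y)^{-1}$ belonging to $V_0$, whose inverse is bounded. The inverse of $\Xi$ therefore stays bounded for $|u|\le r_0$ if $r_0$ is small. ∎

In particular, $u\mapsto\Phi_y(t,u)$ is Lipschitz from $O=\{|u|\le r_0\}$ into $(\mathbf R^N,\rho)$, uniformly in $y$ and $t$. Define compact sets
$$S_0=\{x_0\},\qquad S_{j+1}=\bigcup_{y\in S_j}\Phi_y(0,O).$$
They increase with $j$. The next proof counts successive exits from charts, much as in Cass–Litterer–Lyons [5].

**Proposition 12** *For $t\le T$ and $j\ge1$, $P(X(t)\notin e^{tV_0}S_j)\le Ce^{-cj^2}$.*

*Proof.* Put $\tau_0=0$. If $\tau_l<T$, let $y=e^{-\tau_lV_0}X(\tau_l)$ and solve
$$du_a(t)=\sum_{i=1}^d(\Xi^{-1})_{ia}(y,t,u(t))\circ dW^i(t),\qquad u(\tau_l)=0 .$$
Let $\tau_{l+1}$ be the first time at which $|u|=r_0$, or $T$ if there is no such time before $T$. If $\tau_l=T$, put $\tau_{l+1}=T$.

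By Proposition 11, $\Phi_y(t,u(t))$ solves (2), so it equals $X(t)$ on $[\tau_l,\tau_{l+1}]$. By induction, $e^{-tV_0}X(t)\in S_j$ for $t\le\tau_j$. It remains to bound $P(\tau_j<T)$.

The Itô coefficients of $u$ are bounded. Hence, conditionally on the past up to $\tau_l$, the event $\{\tau_{l+1}<T,\ \tau_{l+1}-\tau_l\le s\}$ has probability at most $Ce^{-c/s}$. If $\tau_j<T$, at least $j/2$ of the first $j$ increments are at most $2T/j$. Summing over the possible sets of indices gives
$$P(\tau_j<T)\le2^j\big(Ce^{-cj/(2T)}\big)^{\lceil j/2\rceil}\le C'e^{-c'j^2}.\qquad∎$$

**Proposition 13** *For $j\ge 1$, the set $S_j$ is covered by at most $C^j$ sets of the form $\Phi_y(0,O)$.*

*Proof.* A short path from $y$ with control $a$ equals $\Phi_y(0,u(s))$, where $\dot u=(\Xi^{-1})^\top a$ and $u(0)=0$. So there is an $r_1>0$ such that the open $\rho$-ball of radius $2r_1$ about any $y$ lies in $\Phi_y(0,O)$. By the Lipschitz property, this ball is covered by $C_1$ balls of radius $r_1$, where $C_1$ does not depend on $y$.

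Suppose that the ball of radius $R$ about $x_0$ is covered by $q$ balls of radius $r_1$. Since $\rho$ is a length distance, the ball of radius $R+r_1$ is covered by the concentric balls of radius $2r_1$. It is therefore covered by $C_1q$ balls of radius $r_1$. Now use induction, and the fact that $S_j$ lies in the ball of radius $Cj$ about $x_0$. ∎

Choose $j\le C\sqrt k$ so that the bound in Proposition 12 is at most $4^{-k}$. Cut $O$ into at most $Ch^{-J\ell_0/2}$ compact convex pieces of diameter at most $ch^{\ell_0/2}$. Take the images of these pieces under $\Phi_y(ih,\cdot)$, for the points $y$ of Proposition 13. The images are compact, they cover $e^{ihV_0}S_j$, and they satisfy (C1) by (8). After making them disjoint we have a cell system of size
$$n\le C^j(Mk)^{J\ell_0/2}\le M^C\exp(C\sqrt k).$$

Finally, suppose $\lambda(x_0)>0$. By (9), $\lambda(e^{sZ}x)\ge c\lambda(x)$ for bounded $s$. Hence $\lambda\ge e^{-Cj}$ on $e^{tV_0}S_j$, and this set lies in a Euclidean ball of radius $Cj$ about $x_0$.

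Take a grid of side $ce^{-Cj}h^{\ell_0/2}$. Keep the cubes that meet this ball and on which $\lambda\ge\frac12e^{-Cj}$. Since $\lambda$ is Lipschitz, they cover $e^{tV_0}S_j$. They satisfy (C1) by (7), and their number is at most $M^C\exp(C\sqrt k)$. This completes the proof of Theorem 3.

## 6 The smallest systems

We now prove Theorem 4. From here on, constants may depend on $M$ and $m$. Both lower bounds rest on the following observation.

**Proposition 14** *Let $F$ be a finite dimensional space of bounded measurable functions. If $\|P_\Delta g\|_{L^2(\nu_m)}>\varepsilon\|g\|_\infty$ for all $g\in F\setminus\{0\}$, then $\mathcal N_m(\varepsilon)\ge\dim F$.*

*Proof.* If $\dim\mathcal V<\dim F$, there is a $g\in F$ with $\|g\|_\infty=1$ such that $P_\Delta g$ is orthogonal to $\mathcal V\cap L^2(\nu_m)$. Hence $e_m(\mathcal V)>\varepsilon$. ∎

Assume (SR). We use the following estimates of Kusuoka–Stroock [16]. The transition probability has a density, and for $0<t\le T$,
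$$\frac{e^{-Cd_c(x,y)^2/t}}{C|B(x,\sqrt t)|}\le p(t,x,y)\le\frac{Ce^{-d_c(x,y)^2/(Ct)}}{|B(x,\sqrt t)|}.\tag{10}$$
Moreover,
$$c|x-y|\le d_c(x,y)\le C\big(|x-y|+|x-y|^{1/\ell_0}\big).\tag{11}$$
Integrating the lower bound in (10) over $B(x,2\sqrt t)$ gives the doubling property $|B(x,2r)|\le C|B(x,r)|$ for $r\le\sqrt T$. From (11) we get $|B(x,r)|\ge cr^{N\ell_0}$ for such $r$.

The next estimate is obtained by the logarithmic convexity method of Agmon–Nirenberg [1]. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbf R^N,dx)$.

**Proposition 15** *Assume* (SR). *Let $u\in C_c^\infty(\mathbf R^N)$ and $R\ge1$. If $\sum_{i=1}^d\|V_iu\|^2\le R^2\|u\|^2$, then $\|P_\Delta u\|\ge e^{-CR^2}\|u\|$.*

*Proof.* The generator is $-A_0+A_1$, where
$$A_0=\tfrac12\sum_{i=1}^dV_i^*V_i,\qquad A_1=\sum_{i=1}^d\big(b_i-\tfrac12\operatorname{div}V_i\big)V_i .$$
The operator $A_0$ is symmetric, and $\|A_1v\|^2\le C\langle A_0v,v\rangle$.

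Assume $u\ne0$, and put $u_t=P_tu$. As the coefficients are in $C_b^\infty$, the map $t\mapsto u_t$ is $C^1$ into every Sobolev space $H^s$. While $u_t\ne0$, set $\Lambda=\langle A_0u_t,u_t\rangle/\|u_t\|^2$. Then
$$\tfrac12\|u_t\|^2\Lambda'=-\|(A_0-\Lambda)u_t\|^2+\langle(A_0-\Lambda)u_t,A_1u_t\rangle\le\tfrac14\|A_1u_t\|^2\le C\Lambda\|u_t\|^2 .$$
Thus $\Lambda\le CR^2$ for $t\le\Delta$, and
$$\frac d{dt}\log\|u_t\|\ge-\Lambda-C\sqrt\Lambda\ge-CR^2 .$$
This shows that $u_t$ does not vanish on $[0,\Delta]$, and it gives the claim. ∎

*Proof of Theorem 4 (1).* We begin with the upper bound. Let $k$ be large and $\delta=c\sqrt h$. Choose a maximal set of points $x_a$ in the ball $\{|x-x_0|\le C\sqrt k\}$ of (5) with mutual $d_c$-distances at least $\delta$. The balls $B(x_a,\delta)$ cover it. They satisfy (C1) if $c$ is small, by (6) for the fields $V_1,\dots,V_d$.

The balls $B(x_a,\delta/2)$ are disjoint. By doubling, the integral of $|B(x,\sqrt h)|^{-1}$ over each of them is bounded below. So there is a cell system of size
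$$n\le C\,\Theta(C\sqrt k,k^{-1/2})\le k^C .$$
Let $k$ be the least even integer with $k\ge8\kappa$. Then $3kn2^{-k/4}\le\varepsilon$ for small $\varepsilon$. Theorem 1 (2) and doubling give the upper bound and the statement about $\mathcal W_m^{(k)}$.

For the lower bound, let $R$ be large and $r=1/R$. Choose a maximal set $x_1,\dots,x_j$ in $\{|x-x_0|\le R\}$ with mutual $d_c$-distances at least $3r$. The balls $B(x_a,3r)$ cover this set, so doubling gives
$$j\ge c\,\Theta(R,1/R).\tag{12}$$

The function $(r-d_c(x_a,\cdot))^+$ is 1-Lipschitz along the flow of each $V_i$, $1\le i\le d$. Its weak derivative along $V_i$ is therefore bounded by one. By Friedrichs' lemma on mollifiers, there is a $u_a\in C_c^\infty(B(x_a,3r/2))$ with
$$|u_a|\le r,\qquad\|V_iu_a\|^2\le2|B(x_a,2r)|,\qquad\|u_a\|^2\ge\tfrac18r^2|B(x_a,r/2)| .$$
Let $F$ be the span of $u_1,\dots,u_j$. The supports are disjoint, so every $u\in F$ satisfies
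$$\sum_i\|V_iu\|^2\le CR^2\|u\|^2,\qquad\|u\|_\infty\le CR^{N\ell_0/2}\|u\| .\tag{13}$$
Proposition 15 gives $\|P_\Delta u\|\ge e^{-C_1R^2}\|u\|$.

Next we localize this bound. For large $R$, the support of $u$ lies in $\{|x-x_0|\le2R\}$. By (10) and (11),
$$|P_\Delta u(x)|\le CR^{N/2}e^{-c|x-x_0|^2}\|u\|\qquad\text{if }|x-x_0|\ge4R .$$
Hence there is a fixed $C_2\ge4$ such that, for large $R$, the norm of $P_\Delta u$ on $\{|x-x_0|>C_2R\}$ is at most $\frac12e^{-C_1R^2}\|u\|$. On $\{|x-x_0|\le C_2R\}$, the density of $\nu_m$ is at least $e^{-CR^2}$, again by (10) and (11). Together with (13), this yields
$$\|P_\Delta u\|_{L^2(\nu_m)}>e^{-C_3R^2}\|u\|_\infty,\qquad u\in F\setminus\{0\}.$$
Take $R=(\kappa/C_3)^{1/2}$. Proposition 14, (12) and doubling give the lower bound. ∎

*Proof of Theorem 4 (2).* Choose $\sigma\in C_b^\infty(\mathbf R)$ with $|\sigma(y)|\le|y|$, and with $\sigma(y)=y$ for $|y|\le2$. On $\mathbf R^2$ with coordinates $(x,y)$, let
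$$V_1=\sigma(y)\partial_x,\qquad V_2=\sigma(y)\partial_y,\qquad V_0=-\tfrac12\sigma'(y)V_2,\qquad x_0=(0,1).$$
Since $[V_2,V_1]=\sigma'V_1$, condition (UFG) holds with $\ell_0=1$, and $\lambda(x_0)=1$. The coordinates of the process satisfy the Itô equations
$$dx_t=\sigma(y_t)\,dW^1(t),\qquad dy_t=\sigma(y_t)\,dW^2(t).$$
This is an uncorrelated normal SABR model, modified where the volatility is large.

Let $j\ge1$, and let $F$ be spanned by $g_a(x,y)=\sin ax$, $a=1,\dots,j$. Conditioning on $W^2$ gives
$$P_\Delta g_a(x,y)=\theta_a(y)\sin ax,\qquad\theta_a(y)=E_y\Big[\exp\Big(-\frac{a^2}2\int_0^\Delta\sigma(y_s)^2ds\Big)\Big].$$
We have $E_y[y_s^2]\le y^2e^s$. By Jensen's inequality, $\theta_a(y)\ge\exp(-(e^\Delta-1)/2)$ whenever $|y|\le1/j$.

Put $t=m\Delta$. Let $\psi$ vanish on $[0,t/2]$ and decrease linearly to $-\log(2j)$ at time $t$. Let $\Omega_j$ be the event that $|\log y_s-\psi(s)|<\log2$ for all $s\le t$. Until it reaches $2$, the volatility is $y_s=\exp(W^2(s)-s/2)$. So the Cameron–Martin formula gives
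$$P(\Omega_j)\ge c\exp(-C(\log2j)^2).$$

On $\Omega_j$ we have $0<y_t<1/j$ and $t/8\le\int_0^t\sigma(y_s)^2ds\le4t$. Given $W^2$, the variable $x_t$ is centered Gaussian with this integral as its variance. Its conditional density on $[0,2\pi]$ is therefore bounded below. For $g=\sum_a\gamma_ag_a$, orthogonality of the sines gives
$$\|P_\Delta g\|^2_{L^2(\nu_m)}\ge cP(\Omega_j)\sum_a\gamma_a^2\ge cj^{-1}e^{-C(\log2j)^2}\|g\|_\infty^2 .$$
By Proposition 14, $\mathcal N_m(\varepsilon)\ge j$ whenever $\kappa\ge C'(\log2j)^2$. ∎

## 7 A remark on systems chosen in advance

For a one-dimensional diffusion satisfying (SR), Theorem 4 shows that the best $j$ functions have error at most $Ce^{-cj}$. Polynomials, splines and piecewise polynomials on prescribed grids cannot do this for all such diffusions, and neither can any other fixed system.

**Proposition 16** *Fix $M$ and $1\le m<M$. Let $\mathcal U_j$, $j\ge1$, be spaces of Borel functions on $\mathbf R$ with $\dim\mathcal U_j\le j$. Let $a_j>0$ satisfy $j^sa_j\to0$ for every $s$. Then there is a diffusion on $\mathbf R$ satisfying* (SR) *for which*
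$$\limsup_{j\to\infty}e_m(\mathcal U_j)/a_j=\infty .$$

*Proof.* Let $g=1_{[2,\infty)}$ and $v(x)=P(x+W(\Delta)\ge2)$. Let $\mathcal U_j'\subset L^2[0,1]$ be spanned by $v$ and by those members of $\mathcal U_j$ that are square integrable on $[0,1]$. On the Fréchet space of smooth functions supported in $[0,1]$, consider the continuous seminorms
$$q_j(\varphi)=a_j^{-1}\operatorname{dist}_{L^2[0,1]}(\varphi,\mathcal U_j').$$

Suppose that $\sup_jq_j(\varphi)<\infty$ for every $\varphi$. By the Banach–Steinhaus theorem, there are $C$ and $s$ with $q_j(\varphi)\le C\|\varphi\|_{C^s}$ for all $j$ and $\varphi$. However, the span of $j+2$ disjoint translates of a bump of width $1/(j+2)$ contains a nonzero $\varphi$ orthogonal to $\mathcal U_j'$. This function satisfies $\|\varphi\|_{L^2}\ge cj^{-s-1/2}\|\varphi\|_{C^s}$. It follows that $a_j\ge cj^{-s-1/2}$, which is a contradiction.

So we can choose $\varphi$ with $\limsup_jq_j(\varphi)=\infty$. After multiplying it by a small constant, we may assume $v'+\varphi'>0$. Then $\Psi=v^{-1}\circ(v+\varphi)$ is a diffeomorphism of $\mathbf R$ that equals the identity outside $[0,1]$.

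The process $\Psi^{-1}(\Psi(x)+W(t))$ solves (2) with $V_0=0$ and $V_1=1/\Psi'$, and it satisfies (SR). For this process $P_\Delta g=v\circ\Psi=v+\varphi$. The density of $\nu_m$ is bounded below on $[0,1]$, so $e_m(\mathcal U_j)\ge c\,a_jq_j(\varphi)$. ∎

## References

[1] Agmon, S., and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967), 207–229.

[2] Andersen, L., and M. Broadie, Primal-dual simulation algorithm for pricing multidimensional American options, Management Sci. 50 (2004), 1222–1234.

[3] Bebendorf, M., and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003), 1–28.

[4] Belomestny, D., M. Kaledin, and J. Schoenmakers, Semi-tractability of optimal stopping problems via a weighted stochastic mesh algorithm, Math. Finance 30 (2020), 1591–1616.

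[5] Cass, T., C. Litterer, and T. Lyons, Integrability and tail estimates for Gaussian rough differential equations, Ann. Probab. 41 (2013), 3026–3050.

[6] Clément, E., D. Lamberton, and P. Protter, An analysis of a least squares regression method for American option pricing, Finance Stoch. 6 (2002), 449–471.

[7] Cohen, J. E., Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta, and Gh. Zbaganu, Relative entropy under mappings by stochastic matrices, Linear Algebra Appl. 179 (1993), 211–235.

[8] Glasserman, P., and B. Yu, Number of paths versus number of basis functions in American option pricing, Ann. Appl. Probab. 14 (2004), 2090–2119.

[9] Györfi, L., M. Kohler, A. Krzyżak, and H. Walk, "A Distribution-Free Theory of Nonparametric Regression", Springer, 2002.

[10] Halko, N., P.-G. Martinsson, and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011), 217–288.

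[11] Horn, A., On the singular values of a product of completely continuous operators, Proc. Nat. Acad. Sci. USA 36 (1950), 374–375.

[12] Koch, H., A. Rüland, and M. Salo, On instability mechanisms for inverse problems, Ars Inveniendi Analytica (2021), Paper No. 7.

[13] Krylov, N. V., and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981), 151–164.

[14] Kusuoka, S., Malliavin calculus revisited, J. Math. Sci. Univ. Tokyo 10 (2003), 261–277.

[15] Kusuoka, S., and Y. Morimoto, Least square regression methods for Bermudan derivatives and systems of functions, Preprint UTMS 2014–7, University of Tokyo, 2014.

[16] Kusuoka, S., and D. W. Stroock, Applications of the Malliavin calculus, Part III, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 34 (1987), 391–442.

[17] Longstaff, F., and E. Schwartz, Valuing American options by simulation: a simple least-squares approach, Rev. Financ. Stud. 14 (2001), 113–147.

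[18] Nagel, A., E. M. Stein, and S. Wainger, Balls and metrics defined by vector fields I: basic properties, Acta Math. 155 (1985), 103–147.

[19] Novak, E., "Deterministic and Stochastic Error Bounds in Numerical Analysis", Lecture Notes in Mathematics, Vol. 1349, Springer, 1988.

[20] Rhee, C.-H., and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015), 1026–1043.

[21] Street, B., Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius, Rev. Mat. Iberoam. 27 (2011), 645–732.

[22] Tsitsiklis, J., and B. Van Roy, Regression methods for pricing complex American-style options, IEEE Trans. Neural Netw. 12 (2001), 694–703.

[23] Zanger, D. Z., Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing, Finance Stoch. 17 (2013), 503–534.

[24] Zhou, Z., G. Wang, J. H. Blanchet, and P. W. Glynn, Unbiased optimal stopping via the MUSE, Stochastic Process. Appl. 166 (2023), 104088.
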